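\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\reg}{\mathcal J}
\newcommand{\fid}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Sharp worst-case rates for finite-rank order bounds in variational regularisation}
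\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error estimates for variational regularisation with order bounds $A^l\le A\le A^u$ on the forward operator depend on the width $\norm{A^u-A^l}$. We ask how small this width can be made when both bounds have rank at most $n$. Among compact operators on $L^2(0,1)$ with prescribed singular values $\sigma_j$, the worst case lies between $2\sum_{j>n}\sigma_j$ and $2\sum_{j\ge n}\sigma_j$. For $\sigma_j=j^{-s}$ with $s>1$, this is a loss of order $n$ compared with approximation in norm. The same worst-case exponent holds from $L^p$ to $L^q$ for $1<p\le q<\infty$. The loss can also affect the reconstruction. For an explicit deconvolution problem with a continuous kernel, singular values of order $j^{-s}$, a quadratic regulariser and a squared norm fidelity, the worst-case Bregman error under a source condition has exact order $\sqrt\delta+n^{1-s}$. This holds for the best bounds and the best regularisation parameter, provided that the noise level $\delta\le1$ is not exponentially small in $n$.
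\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns linear ill-posed equations
\begin{equation}
Au=\bar f
\end{equation}
between Banach lattices $\X$ and $\Y$ in which neither the data nor the operator can be accessed exactly. In place of $\bar f$ one has a measurement $f$ with $\fid(\bar f\mid f)\le\delta$, where $\fid$ is a fidelity function. In place of $A$ one has a numerical model, whose quality is traditionally measured in the operator norm.

Korolev and Yagola \cite{KY,K} suggested enclosing the operator instead, that is, working with linear operators $A^l,A^u$ such that
\begin{equation}\label{eq:order}
A^lu\le Au\le A^uu\qquad\text{whenever }u\ge0 .
\end{equation}
We abbreviate \eqref{eq:order} to $A^l\le A\le A^u$. Burger, Korolev and Rasch \cite{BKR} obtained convergence rates for the resulting residual method with $\X=L^1$ and $\Y=L^\infty$. Bungert, Burger, Korolev and Sch\"onlieb \cite{BBKS} passed to more general lattices and fidelities by means of the convex problem
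\begin{equation}\label{eq:primal}
\min_{u\in\X,\ v\in\Y}\ \frac1\alpha\fid(v\mid f)+\reg(u)\qquad\text{s.t. }A^lu\le v\le A^uu ,
\end{equation}
with a regulariser $\reg$ and a parameter $\alpha>0$. Suppose that $\fid$ is the $\lambda$-th power of the norm of $v-f$ and that the source condition of \cite{BO} holds. They show that, for a suitable $\alpha$, the Bregman distance to the exact solution is
\begin{equation}\label{eq:known}
O\big(\delta^{1/\lambda}+\norm{A^u-A^l}\big),
\end{equation}
see \cite[Section 3.3.2]{BBKS}.

Discretisation is one of the intended applications, and \cite[Examples 1.3 and 1.5]{BBKS} propose lower and upper Riemann sums as bounds. However, \eqref{eq:known} takes the width $\norm{A^u-A^l}$ as given. How small can it be made with a discretisation of a given size? We measure size by rank, so that no particular mesh or basis is singled out. For approximation in norm between Hilbert spaces, the best error at rank $n$ is the $(n+1)$-st singular value. We seek the counterpart of this fact for order bounds, and its consequences for \eqref{eq:primal}.

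We are not aware of earlier work on this question, but several lines of research are close to it. By the domination theorem of Dodds and Fremlin \cite{DF}, an operator between reflexive lattices that has finite-rank bounds is compact. Vershik, Zatitskiy and Petrov \cite{VZP} study kernels that are uniformly approximable by finite-rank kernels after small sets of rows and columns are discarded. They show that trace class kernels have this property, and that a convolution kernel has it only if it is equivalent to a continuous one. These results are qualitative. Exact values are known for one-sided approximation of certain classes of functions of one variable \cite{DL} and for unconstrained finite-rank approximation of totally positive kernels \cite{MP}.

Tail sums of eigenvalues are familiar from kernel methods. They give lower bounds for the uniform error of interpolation from point values (see \cite{St}) and upper bounds for quadrature with positive weights \cite{HOL}. In particular, Hayakawa, Oberhauser and Lyons \cite{HOL} control the entire tail of a Mercer expansion by one additional function, and our upper bound is a variant of that device. The main work in the present paper is the matching lower bound, which has to allow for arbitrary linear functionals and for a width measured only in the mean.

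\paragraph{Setup.}
Let $\X=L^p(\mu)$ and $\Y=L^q(\nu)$ be real Lebesgue spaces over standard probability spaces, and let $A\colon\X\to\Y$ be linear and bounded. We write $p'$ for the conjugate exponent, $\one$ for the constant function with value one, and $a\otimes b$ for the operator $u\mapsto\ip{b,u}a$. An \emph{$n$-bracket} of $A$ is a pair of bounded linear operators $A^l\le A\le A^u$, each of rank at most $n$. For $n\ge1$ we set
\begin{align*}
\eta_n(A)&:=\inf\{\norm{A^u-A^l}:(A^l,A^u)\text{ is an $n$-bracket of }A\},\\
\sigma_n(A)&:=\inf\{\norm{A-F}:\rank F<n\},
\end{align*}
with $\inf\emptyset=\infty$. For a compact operator and $p=q=2$, the $\sigma_n(A)$ are the singular values. Since $0\le A-A^l\le A^u-A^l$, we always have $\eta_n(A)\ge\sigma_{n+1}(A)$. The word \emph{positive} refers to the lattice order, and \emph{positive semidefinite} to the Hilbert space notion. The symbol $\asymp$ denotes two-sided bounds up to constants.

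\paragraph{Main contribution.}
For every non-increasing null sequence $(\sigma_j)$ and every $n$ we prove that
\begin{equation}\label{eq:main}
2\sum_{j>n}\sigma_j\ \le\ \sup_A\eta_n(A)\ \le\ 2\sum_{j\ge n}\sigma_j ,
\end{equation}
where $A$ ranges over the operators on $L^2(0,1)$ with singular values $(\sigma_j)$. The two sides differ by a single term, and one operator satisfies the lower bound for all $n$ at once. For polynomial decay we also find the worst-case order when $1<p\le q<\infty$. On $L^2$, we further show that $\eta_n(A)\to0$ for a positive semidefinite operator exactly if it is of trace class, and for a periodic convolution exactly if its kernel is equivalent to a Riemann integrable function.

A large width need not, by itself, make the reconstruction poor. We therefore determine the exact order of the worst-case error of \eqref{eq:primal} for a specific deconvolution problem with a quadratic regulariser and singular values $\asymp j^{-s}$, $s>1$. It is $\delta^{1/\lambda}+n^{1-s}$, as long as $\delta\le1$ is not exponentially small in $n$. In this problem the rate $\delta^{1/\lambda}$ requires rank of order $\delta^{-1/(\lambda(s-1))}$, whereas a spectral cut-off attains it with rank of order $\delta^{-1/(2\lambda s)}$.

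\paragraph{Structure of the paper.}
Section~\ref{sec:existence} constructs brackets and identifies obstructions to their existence. Section~\ref{sec:lower} proves the lower bound in \eqref{eq:main} through a coupling of Gaussian vectors. Section~\ref{sec:rates} applies the same coupling to the reconstruction error. Three classical tools are stated in the appendix.

\subsubsection*{Examples of finite-rank bounds}

\begin{example}[From $L^1$ to $L^\infty$]\label{ex:L1}
Let $p=1$, $q=\infty$ and $\norm{A-F}\le h$. Then $|(A-F)u|\le h\ip{\one,u}\one$ for $u\ge0$, so the operators $F\pm h\,\one\otimes\one$ enclose $A$. Hence
\[
\sigma_{n+1}(A)\le\eta_n(A)\le2\sigma_n(A).
\]
In the setting of \cite{BKR}, order bounds thus come at essentially no cost. Our question arises with the more general lattices of \cite{BBKS}.
\end{example}

In the next two examples, $e_j\in L^2(0,1)$ are normalised indicator functions of disjoint intervals.

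\begin{example}[Diagonal operators]\label{ex:diag}
Let $A=\sum_jj^{-s}e_j\otimes e_j$ with $s>1$, and put
\[
\rho_r:=\sum_{m\ge1}(mn+r)^{-s/2}e_{mn+r},\qquad
A^l:=\sum_{j\le n}j^{-s}e_j\otimes e_j,\qquad
A^u:=A^l+\sum_{r=1}^n\rho_r\otimes\rho_r .
\]
This is a $2n$-bracket. The $\rho_r$ are orthogonal, so its width is $\max_r\norm{\rho_r}^2=O(n^{-s})$. Again nothing is lost.
\end{example}

\begin{example}[Square summable singular values]\label{ex:rad}
Let $r_j$ be the Rademacher functions and $A=\sum_j\sigma_j\,r_j\otimes e_j$ with $(\sigma_j)\in\ell^2$ non-increasing. The sum over $j\ge n$ lies between the operators $\pm\one\otimes\sum_{j\ge n}\sigma_je_j$. Hence $\eta_n(A)\le2(\sum_{j\ge n}\sigma_j^2)^{1/2}\to0$.
\end{example}

\section{Existence of Finite-Rank Bounds}\label{sec:existence}

We first build brackets by adding a rank-one correction to a norm approximation. We then show that some standard forward operators have no bracket of any rank.

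\subsection{Construction of brackets}

\begin{lemma}\label{lem:nuclear}
Let $1<p\le q<\infty$ and $S=\sum_j\beta_j\,a_j\otimes b_j$, where $\beta_j\ge0$, $\beta:=\sum_j\beta_j<\infty$, $\norm{a_j}_q\le1$ and $\norm{b_j}_{p'}\le1$. Then $-R\le S\le R$ for an operator $R$ of rank at most one with $\norm R\le\beta$.
\end{lemma}
\begin{proof}
Put $a:=(\sum_j\beta_j|a_j|^q)^{1/q}$ and $b:=(\sum_j\beta_j|b_j|^{q'})^{1/q'}$. H\"older's inequality gives $\sum_j\beta_j|a_j(x)||b_j(y)|\le a(x)b(y)$, so $R:=a\otimes b$ dominates $\pm S$. Clearly $\norm a_q^q\le\beta$. Since $p'\ge q'$, the triangle inequality in $L^{p'/q'}$ gives $\norm b_{p'}^{q'}\le\beta$. Thus $\norm R\le\beta$.
\end{proof}

\begin{proposition}\label{prop:upper}
\begin{enumerate}
\item[(a)] If $p=q=2$, then $\eta_n(A)\le2\sum_{j\ge n}\sigma_j(A)$.
\item[(b)] If $1<p\le q<\infty$, $s>1$ and $\sigma_j(A)\le j^{-s}$ for all $j$, then $\eta_n(A)\le C_sn^{1-s}$.
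\end{enumerate}
\end{proposition}
\begin{proof}
Suppose that $\rank F<n$ and that Lemma~\ref{lem:nuclear} applies to $S=A-F$. Then $(F-R,F+R)$ is an $n$-bracket of width at most $2\beta$.

For (a) we may assume that the sum is finite, and we let $F$ consist of the first $n-1$ terms of the singular value decomposition.

For (b), choose $F_i$, $i\ge0$, with $\rank F_i<2^in$ and $\norm{A-F_i}\le2(2^in)^{-s}$. The difference $F_{i+1}-F_i$ has rank at most $3\cdot2^in$ and norm at most $4(2^in)^{-s}$. Expanding it in an Auerbach basis of its range, we write it as a sum of at most $3\cdot 2^in$ rank-one operators, each obeying the same norm bound. Hence the lemma applies to $A-F_0=\sum_i(F_{i+1}-F_i)$ with $\beta\le12\sum_{i\ge0}(2^in)^{1-s}$.
\end{proof}

\subsection{Obstructions}

\begin{proposition}\label{prop:necessary}
Let $p=q=2$ and suppose that $A$ has an $n$-bracket for some $n$. Then $A$ is a Hilbert--Schmidt operator. If, in addition, $\X=\Y$ and $A$ is self-adjoint and positive semidefinite, then $A$ is of trace class.
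\end{proposition}
\begin{proof}
Choose refining sequences of finite partitions whose conditional expectations $Q_m$ on $\X$ and $Q_m'$ on $\Y$ converge strongly to the identity. For fixed $m$, let $e_i$ and $e_j'$ be the normalised indicators of the cells. They are non-negative, so
\[
0\le\ip{(A-A^l)e_i,e'_j}\le\ip{(A^u-A^l)e_i,e'_j}.
\]
Squaring and summing gives $\norm{Q_m'(A-A^l)Q_m}_{\rm HS}\le\norm{A^u-A^l}_{\rm HS}$. By Fatou's lemma $A-A^l$ is Hilbert--Schmidt, and hence so is $A$. In the semidefinite case,
\[
\norm{A^{1/2}Q_m}_{\rm HS}^2=\sum_i\ip{Ae_i,e_i}\le\sum_i\ip{A^ue_i,e_i}\le n\norm{A^u}.
\]
Letting $m\to\infty$ shows that $A^{1/2}$ is Hilbert--Schmidt.
\end{proof}

Together with Proposition~\ref{prop:upper}, this leaves two possibilities for a positive semidefinite operator. Either it is of trace class and $\eta_n(A)\to0$, or $\eta_n(A)=\infty$ for all $n$.

\begin{example}[Source identification]
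Let $A$ be the inverse of the Dirichlet Laplacian $-\Delta$ on $L^2(\Omega)$, where $\Omega\subset\R^d$ is a bounded smooth domain. It is compact, positive and positive semidefinite, and $\sigma_j(A)\asymp j^{-2/d}$ by Weyl's law. Thus $\eta_n(A)\to0$ if $d=1$, whereas no bracket exists on $L^2(\Omega)$ if $d\ge2$.
\end{example}

For convolutions on $\T=\R/\mathbb Z$ the limiting width can be computed. The following is an order-theoretic relative of \cite[Proposition 5]{VZP}.

\begin{proposition}\label{prop:riemann}
Let $k\in L^1(\T)$ and $Au=k*u$ on $L^2(\T)$. Then
\[
\lim_{n\to\infty}\eta_n(A)=\inf\Big\{\int_\T(k^u-k^l):\ k^l,k^u\in C(\T),\ k^l\le k\le k^u\text{ a.e.}\Big\}.
\]
The limit is zero if and only if $k$ agrees almost everywhere with a Riemann integrable function.
\end{proposition}
\begin{proof}
The infimum does not change if $k^l,k^u$ are required to be trigonometric polynomials. Convolution with these gives a bracket of width $\int(k^u-k^l)$, which proves ``$\le$''.

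Conversely, take a bracket and write $A^u=\sum_ia_i\otimes b_i$. Then $\sum_ia_i(x)b_i(y)\ge k(x-y)$ almost everywhere. The function
\[
k^u(t):=\sum_i\int_\T a_i(t+y)b_i(y)\dd y
\]
is continuous because $a_i,b_i\in L^2$, and $k^u\ge k$ almost everywhere. Defining $k^l$ in the same way, we get $\int(k^u-k^l)=\ip{(A^u-A^l)\one,\one}\le\norm{A^u-A^l}$.

For Riemann integrable $k$ the infimum is zero. If it is zero, take a minimising sequence $(k^l_m,k^u_m)$. By continuity, $\sup_mk_m^l$ lies everywhere between the two members of each pair. It is therefore Riemann integrable and equal to $k$ almost everywhere.
\end{proof}

\section{Lower Bounds for the Width}\label{sec:lower}

An upper bound $A^u$ of rank $n$ sees its argument only through $n$ functionals. Consequently $A^u\one\ge Aw$ for every $w\ge0$ on which these functionals take the same values as on $\one$. We construct a large family of such $w$ in Gaussian space and deduce that Proposition~\ref{prop:upper} is sharp.

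\subsection{A Gaussian coupling}

Let $\gamma_N$ be the standard Gaussian measure on $\R^N$. The proof of the next lemma preserves given integrals by projecting the increments of a Brownian motion away from a few directions. This idea comes from stochastic localisation \cite{El}, in the form used by Eldan, Koehler and Zeitouni \cite{EKZ} to decompose Ising measures.

\begin{lemma}\label{lem:coupling}
Let $g_1,\dots,g_n\in L^1(\gamma_N)$ and $T\in(0,1)$. There are random vectors $\xi,\zeta$, each with law $\gamma_N$, and a set $\Gamma\subset\R^N$ of full measure with the following properties.
\begin{enumerate}
\item[(i)] For $x\in\Gamma$, the conditional law of $\zeta$ given $\xi=x$ has a density $w_x\in L^\infty(\gamma_N)$ with respect to $\gamma_N$.
\item[(ii)] $\int g_iw_x\dd\gamma_N=\int g_i\dd\gamma_N$ for all $x\in\Gamma$ and $i\le n$.
\item[(iii)] $\E[\xi_j\zeta_j]=T(1-d_j)$ for $j\le N$, where $0\le d_j\le1$ and $\sum_jd_j\le n$.
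\end{enumerate}
\end{lemma}
\begin{proof}
Let $B,W$ be independent Brownian motions in $\R^N$, with joint filtration $(\mathcal F_t)_{t\le1}$. By Theorem~\ref{thm:rep} and independence,
\[
M^i_t:=\E[g_i(B_1)\mid\mathcal F_t]=\int g_i\dd\gamma_N+\int_0^t\ip{H^i_r,\mathrm dB_r}
\]
with predictable $H^i$. For $t\le T$, let $P_t$ be the orthogonal projection onto $\{H^1_t,\dots,H^n_t\}^\perp$. For $t>T$, let $P_t=0$. This process is predictable, being a Borel function of $t$ and the $H_t^i$. Define
\[
Z_t:=\int_0^tP_r\dd B_r+\int_0^t(I-P_r)\dd W_r .
\]
Since $P_t^2+(I-P_t)^2=I$, L\'evy's characterisation shows that $Z$ is an $(\mathcal F_t)$-Brownian motion. We take $\xi:=Z_1$ and $\zeta:=B_1$.

(i) Let $\varphi_t$ be the Lebesgue density of the centred Gaussian law with covariance $tI$. We have
\[
(\xi,\zeta)=(Z_T,B_T)+(W_1-W_T,B_1-B_T),
\]
and the second summand is independent of the first. So $(\xi,\zeta)$ has the Lebesgue density
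\[
\rho(x,y)=\E\big[\varphi_{1-T}(x-Z_T)\varphi_{1-T}(y-B_T)\big]\le\varphi_{1-T}(0)\,\varphi_1(y).
\]
Hence $w_x(y)=\rho(x,y)/(\varphi_1(x)\varphi_1(y))$ is bounded in $y$ for each $x$.

(ii) Let $h$ be bounded and Borel. Applying Theorem~\ref{thm:rep} to $Z$, we obtain a bounded $(\mathcal F_t)$-martingale
\[
L_t=\int h\dd\gamma_N+\int_0^t\ip{K_r,\mathrm dZ_r},\qquad L_1=h(\xi).
\]
Its covariation with $M^i$ is $\int_0^t\ip{K_r,P_rH^i_r}\dd r=0$, so $LM^i$ is a local martingale. It is a true martingale, because $L$ is bounded and the stopped values of $M^i$ are uniformly integrable. Therefore
\[
\E[h(\xi)g_i(\zeta)]=\int h\dd\gamma_N\int g_i\dd\gamma_N .
\]
As $h$ is arbitrary, (ii) holds on a set $\Gamma$ of full measure.

(iii) The It\^o isometry gives $\E[\xi_j\zeta_j]=\E\int_0^T(P_t)_{jj}\dd t$. The numbers
\[
d_j:=\frac1T\,\E\int_0^T(I-P_t)_{jj}\dd t
\]
have the required properties, since for $t\le T$ the matrix $I-P_t$ is an orthogonal projection of rank at most $n$.
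\end{proof}

\subsection{The extremal operator}

Let $\gamma$ be the standard Gaussian product measure on $\R^\N$, with coordinate functions $z_j$. For a non-increasing null sequence $\sigma=(\sigma_j)$, put
\begin{equation}
G_\sigma:=\sum_{j\ge1}\sigma_j\,z_j\otimes z_j .
\end{equation}
On $L^2(\gamma)$ this operator has the singular values $\sigma_j$. Since $\norm{\sum_j\beta_jz_j}_r=\norm{z_1}_r\norm{(\beta_j)}_{\ell^2}$ for $r<\infty$, it also maps $L^p(\gamma)$ to $L^q(\gamma)$ for all $1<p,q<\infty$, with
\begin{equation}\label{eq:approxG}
\sigma_j(G_\sigma)\le\norm{z_1}_{p'}\norm{z_1}_q\,\sigma_j .
\end{equation}

\begin{theorem}\label{thm:gauss}
Let $1<p,q<\infty$. Every $n$-bracket of $G_\sigma\colon L^p(\gamma)\to L^q(\gamma)$ satisfies
\[
\int A^u\one\dd\gamma\ge\sum_{j>n}\sigma_j,\qquad\int A^l\one\dd\gamma\le-\sum_{j>n}\sigma_j .
\]
In particular $\eta_n(G_\sigma)\ge2\sum_{j>n}\sigma_j$, and no bracket exists if the series diverges.
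\end{theorem}
\begin{proof}
Write $A^u=\sum_{i\le n}a_i\otimes b_i$ with $b_i\in L^{p'}(\gamma)$. Fix $N>n$ and $T\in(0,1)$. Let $g_i$ be the conditional expectation of $b_i$ given $z_1,\dots,z_N$, and apply Lemma~\ref{lem:coupling}. We regard $w_x$ as a bounded non-negative function on $\R^\N$ that depends on the first $N$ coordinates, and we put $m(x):=\E[\zeta\mid\xi=x]$. For each $x\in\Gamma$, property (ii) yields
\[
A^u\one=A^uw_x\ge G_\sigma w_x=\sum_{j\le N}\sigma_jm_j(x)z_j\qquad\text{a.e.}
\]
The exceptional null set depends on $x$. Using the inequality only for a countable dense subset of $m(\Gamma)\subset\R^N$, we nevertheless obtain
\[
(A^u\one)(z)\ge\sup_{x\in\Gamma}\sum_{j\le N}\sigma_jm_j(x)z_j\qquad\text{for a.e. }z .
\]
We may now choose $x=(z_1,\dots,z_N)$ and integrate. By (iii),
\[
\int A^u\one\dd\gamma\ge\sum_{j\le N}\sigma_j\E[\xi_j\zeta_j]=T\sum_{j\le N}\sigma_j(1-d_j)\ge T\sum_{n<j\le N}\sigma_j .
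\]
The last step uses that, under the constraints in (iii), $\sum_j\sigma_jd_j$ is largest for $d_1=\dots=d_n=1$. Letting $T\to1$ and $N\to\infty$ proves the first claim.

The reflection $(Uv)(z):=v(-z)$ is positive, preserves integrals and satisfies $UG_\sigma=-G_\sigma$. Hence $-UA^l\ge G_\sigma$, and the preceding argument applied to $-UA^l$ gives the second claim. Finally, $\norm{A^u-A^l}\ge\int(A^u-A^l)\one\dd\gamma$.
\end{proof}

\begin{corollary}\label{cor:main}
Let both measure spaces be $(0,1)$ with the Lebesgue measure.
\begin{enumerate}
\item[(a)] Let $p=q=2$. Then \eqref{eq:main} holds for every non-increasing null sequence $\sigma$ and every $n$.
\item[(b)] Let $p=q=2$ and consider the operators with singular values $\sigma$. If $\sigma\in\ell^1$, all of them satisfy $\eta_n(A)\to0$. If $\sigma\notin\ell^2$, none of them has a bracket. If $\sigma\in\ell^2\setminus\ell^1$, both behaviours occur.
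\item[(c)] Let $1<p\le q<\infty$ and $s>1$. Then $\sup\{\eta_n(A):\sigma_j(A)\le j^{-s}\text{ for all }j\}\asymp n^{1-s}$, with constants depending on $p,q,s$.
\end{enumerate}
\end{corollary}
\begin{proof}
The space $(\R^\N,\gamma)$ is standard and atomless, hence isomorphic to $(0,1)$ up to null sets. The isomorphism preserves the order and all $L^p$ norms. So (a) and (c) follow from Proposition~\ref{prop:upper}, Theorem~\ref{thm:gauss} and \eqref{eq:approxG}. Part (b) combines these with Proposition~\ref{prop:necessary} and Example~\ref{ex:rad}.
\end{proof}

\begin{remark}[Non-linear bounds]
The form of $A^u$ entered the proof of Theorem~\ref{thm:gauss} only through the identity $A^uw_x=A^u\one$. The two integral estimates therefore hold for all maps satisfying \eqref{eq:order} that have the form $u\mapsto\Phi(\ip{b_1,u},\dots,\ip{b_n,u})$, with an arbitrary $\Y$-valued $\Phi$.
\end{remark}

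\section{Convergence Rates}\label{sec:rates}

We now turn to the solutions of \eqref{eq:primal}. Fix $s>1$, let $\X=\Y=L^2(\T)$, and consider the deconvolution problem with
\begin{equation}\label{eq:kernel}
Au:=k*u,\qquad k:=2\sum_{j\ge1}j^{-s}(1+c_j),\qquad c_j(t):=\cos(2\pi3^jt).
\end{equation}
The kernel is continuous, even and non-negative. The non-zero eigenvalues of $A$ are $2\sum_jj^{-s}$, belonging to $\one$, and $j^{-s}$, belonging to the cosine and the sine of frequency $3^j$. Thus $\sigma_j(A)\asymp j^{-s}$. Throughout this section $A$ denotes this operator.

\subsection{A pointwise gap}

The constraints in \eqref{eq:primal} act pointwise, so a lower bound on the mean width is not enough. We show that both constraints are slack at $u=\one$, $v=A\one$ outside an exponentially small set. The constants have not been optimised.

\begin{lemma}\label{lem:gap}
Put $\theta_n:=2^{-s-5}(500n)^{1-s}$ and $\kappa:=4^{-s-4}$. For every $n$-bracket of $A$ there is a set $E\subset\T$ of measure at most $2e^{-2\kappa n}$ such that
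\[
A^l\one+\theta_n\le A\one\le A^u\one-\theta_n\qquad\text{a.e. on }\T\setminus E .
\]
\end{lemma}
\begin{proof}
Let $N:=500n$, and index the coordinates of $\R^N$ by $I:=\{N+1,\dots,2N\}$. For $J\subset I$ and $y\in\R^N$ we use the Riesz products
\[
R^J_y:=\prod_{j\in J}(1+\sgn(y_j)\,c_j)\ge0 .
\]
Independence of the signs gives $\int R^J_y\dd\gamma_N(y)=\one$, and Lemma~\ref{lem:riesz} gives
\begin{equation}\label{eq:AR}
AR^I_y=A\one+\sum_{j\in I}j^{-s}\sgn(y_j)\,c_j .
\end{equation}

\emph{Step 1: a minorant of the gap.} Write $A^u=\sum_{i\le n}a_i\otimes b_i$, and apply Lemma~\ref{lem:coupling} with $g_i(y):=\ip{b_i,R^I_y}$ and $T=0.999$. For $x\in\Gamma$ put
\[
u_x:=\int R^I_y\,w_x(y)\dd\gamma_N(y)\ge0,\qquad m_j(x):=\E[\sgn\zeta_j\mid\xi=x]\in[-1,1].
\]
By (ii) we have $\ip{b_i,u_x}=\ip{b_i,\one}$, and so $A^u\one=A^uu_x\ge Au_x$. Using \eqref{eq:AR} and a countable dense subset of $m(\Gamma)$, we find that for almost every $t$
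\begin{equation}\label{eq:F}
(A^u\one-A\one)(t)\ge F(t):=\sup_{x\in\Gamma}\sum_{j\in I}j^{-s}m_j(x)c_j(t).
\end{equation}
The function $F$ is Lipschitz continuous.

\emph{Step 2: the mean of $F$.} Let $J:=\{j\in I:d_j\le1/250\}$. Since $\sum_jd_j\le n$, we have $|J|\ge N/2$. For $j\in J$, property (iii) gives
\[
\E(\xi_j-\zeta_j)^2\le2(1-T+d_j)\le\tfrac1{100}.
\]
If $\xi_j$ and $\zeta_j$ have different signs, then $|\xi_j-\zeta_j|\ge|\zeta_j|$. Hence
\[
\mathbb P(\sgn\xi_j\ne\sgn\zeta_j)\le\mathbb P(|\zeta_j|\le\tfrac14)+16\,\E(\xi_j-\zeta_j)^2\le0.2+0.16<\tfrac38 ,
\]
and therefore $\E[\sgn\xi_j\sgn\zeta_j]\ge\frac14$. By the definition of $F$ and Lemma~\ref{lem:riesz}, every $x\in\Gamma$ satisfies
\[
\int_\T FR^J_x\dd t\ge\frac12\sum_{j\in J}j^{-s}m_j(x)\sgn x_j .
\]
Integration with respect to $\gamma_N$ yields
\[
\int_\T F\dd t\ge\frac12\sum_{j\in J}j^{-s}\,\E[\sgn\xi_j\sgn\zeta_j]\ge\frac{N}{16}(2N)^{-s}=2\theta_n .
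\]

\emph{Step 3: concentration.} Under the Lebesgue measure, the ternary digits of $t=\sum_{i\ge1}t_i3^{-i}$ are independent. Altering $t_i$ leaves $c_j(t)$ unchanged if $j\ge i$, and changes it by at most $4\pi3^{j-i}$ if $j<i$. So $F$ changes by at most
\[
\Delta_i:=4\pi N^{-s}\sum_{j\in I,\ j<i}3^{j-i}.
\]
We have $\Delta_i\le2\pi N^{-s}$ and $\sum_i\Delta_i=2\pi N^{1-s}$, whence $\sum_i\Delta_i^2\le4\pi^2N^{1-2s}$. By Step 2 and Theorem~\ref{thm:mcd},
\[
|\{F<\theta_n\}|\le\exp\Big(-\frac{2\theta_n^2}{4\pi^2N^{1-2s}}\Big)=\exp\Big(-\frac{4^{-s-5}N}{2\pi^2}\Big)\le e^{-2\kappa n}.
\]
In view of \eqref{eq:F}, this settles the upper bound $A^u$.

Finally, repeat the construction with the functionals of $A^l$, and call the resulting function $\tilde F$. Since $c_j(t+\frac12)=-c_j(t)$, Step 1 now gives $(A\one-A^l\one)(t)\ge\tilde F(t+\frac12)$. Steps 2 and 3 apply to $\tilde F$ without change. We take $E$ to be the union of the two exceptional sets.
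\end{proof}

\subsection{Exact order of the Bregman error}

Fix $\lambda\ge1$. We use a power of the norm as the fidelity, and Tikhonov regularisation with initial guess $\one$ and a sign constraint:
\begin{equation}\label{eq:HJ}
\fid(v\mid f):=\norm{v-f}^\lambda,\qquad
\reg(u):=\begin{cases}\frac12\norm{u-\one}^2,&u\ge0,\\ \infty,&\text{otherwise.}\end{cases}
\end{equation}
Problem \eqref{eq:primal} then has a solution by the direct method (cf.\ \cite[Theorem 2.1]{BBKS}). Its first component $u_\alpha$ is unique, because $\reg$ is strictly convex. Exact solutions are taken from the source set
\[
\mathcal S:=\{u^\dagger=\one+A^*\omega:\ \norm\omega\le1,\ u^\dagger\ge0\}.
\]
For $u^\dagger\in\mathcal S$ we have $A^*\omega\in\partial\reg(u^\dagger)$, so $u^\dagger$ is the $\reg$-minimising solution for the data $\bar f=Au^\dagger$. The associated Bregman distance is
\[
D(u,u^\dagger)=\reg(u)-\reg(u^\dagger)-\ip{\omega,Au-\bar f}=\tfrac12\norm{u-u^\dagger}^2,\qquad u\ge0 .
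\]
We study the worst-case error under the best bracket and the best parameter,
\[
\mathcal E(\delta,n):=\inf_{n\text{-brackets}}\ \ \sup_{\substack{u^\dagger\in\mathcal S,\ f\in\Y\\ \fid(Au^\dagger\mid f)\le\delta}}\ \ \inf_{\alpha>0}\ D(u_\alpha,u^\dagger).
\]
Here $\alpha$ may depend on $u^\dagger$ and $f$. A lower bound for $\mathcal E$ therefore applies to every a-priori or a-posteriori rule, including the discrepancy principle of \cite{BBKS}.

\begin{theorem}\label{thm:rate}
Let $A$, $\fid$ and $\reg$ be given by \eqref{eq:kernel} and \eqref{eq:HJ}. There are $c,C>0$, depending only on $s$, such that
\[
c\,(\delta^{1/\lambda}+n^{1-s})\le\mathcal E(\delta,n)\le2\delta^{1/\lambda}+Cn^{1-s}
\]
for all $n\ge1$ and $e^{-\lambda\kappa n}\le\delta\le1$. The upper bound holds for all $0<\delta\le1$ and is achieved with $\alpha=\lambda\delta^{1-1/\lambda}$.
\end{theorem}
\begin{proof}
Put $\eps:=\delta^{1/\lambda}$. The upper bound is \eqref{eq:known} combined with Proposition~\ref{prop:upper}(a). We include the argument to show that the constants are uniform over $\mathcal S$.

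Take an $n$-bracket of width $\eta=O(n^{1-s})$. Let $(u,v)$ solve \eqref{eq:primal} with $\alpha=\lambda\eps^{\lambda-1}$, and put $r:=\norm{v-f}$. The pair $(u^\dagger,\bar f)$ is feasible and $r\mapsto r^\lambda$ is convex, so
\[
\reg(u)-\reg(u^\dagger)\le\frac{\eps^\lambda-r^\lambda}{\alpha}\le\eps-r .
\]
In particular, $\norm u\le1+(\norm A^2+2)^{1/2}$. Both $v$ and $Au$ lie between $A^lu$ and $A^uu$, so $\norm{Au-v}\le\eta\norm u$. It follows that
\[
D(u,u^\dagger)\le\eps-r+\norm{Au-\bar f}\le\eps-r+(\eta\norm u+r+\eps)=2\eps+\eta\norm u .
\]

For the lower bound, fix any $n$-bracket and let $E$ be the set from Lemma~\ref{lem:gap}. Put $\tau:=\max(\eps,\theta_n)\le1$, and let $j\ge1$ be the least integer with $j^{-2s}\le\tau$. Then $j^{-2s}\ge4^{-s}\tau$. The choice $\omega=c_j$ gives
\[
u^\dagger=\one+j^{-s}c_j\in\mathcal S,\qquad\bar f=A\one+j^{-2s}c_j,\qquad|\bar f-A\one|\le\tau .
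\]
If $\tau=\eps$, let $f:=A\one$, so that $\norm{f-\bar f}\le\eps$. Otherwise $\tau=\theta_n$, and we let $f:=A\one$ on $E$ and $f:=\bar f$ elsewhere. Then
\[
\norm{f-\bar f}\le\theta_n|E|^{1/2}\le e^{-\kappa n}\le\eps .
\]
In both cases $f$ is an admissible measurement and $A^l\one\le f\le A^u\one$. The pair $(\one,f)$ is thus feasible in \eqref{eq:primal}, and its objective value is zero. Hence $u_\alpha=\one$ for every $\alpha>0$, and
\[
D(u_\alpha,u^\dagger)=\tfrac14j^{-2s}\ge4^{-s-1}\max(\eps,\theta_n).\qedhere
\]
\end{proof}

The restriction on $\delta$ disappears when one asks for the rank needed to retain the rate $\delta^{1/\lambda}$.

\begin{corollary}\label{cor:rank}
In the setting of Theorem~\ref{thm:rate}, fix $M>2$ and let $n(\delta)$ be the least $n$ with $\mathcal E(\delta,n)\le M\delta^{1/\lambda}$. Then
\[
n(\delta)\asymp\delta^{-\frac1{\lambda(s-1)}}\qquad\text{as }\delta\to0 .
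\]
\end{corollary}
\begin{proof}
The upper estimate follows directly from the theorem. For the lower one, put
\[
n':=\max\{n(\delta),\lceil(\lambda\kappa)^{-1}\log(1/\delta)\rceil\}.
\]
The theorem applies to $n'$, and $\mathcal E$ is non-increasing in $n$. So $c\,(n')^{1-s}\le\mathcal E(\delta,n')\le M\delta^{1/\lambda}$. Thus $n'$ is at least a constant multiple of $\delta^{-1/(\lambda(s-1))}$. For small $\delta$ this exceeds the logarithmic term, and hence $n'=n(\delta)$.
\end{proof}

\begin{remark}[Comparison with a spectral cut-off]
Let $\eps=\delta^{1/\lambda}\le1$. Let $A_\eps$ be the part of $A$ with eigenvalues at least $\sqrt\eps$, and let $A_\eps^+$ be its pseudoinverse. The error of $\tilde u:=\one+A_\eps^+(f-A\one)$ is the sum of a noise term and a truncation term. For $u^\dagger\in\mathcal S$ these are orthogonal and have norm at most $\sqrt\eps$ each. Hence $D(\max(\tilde u,0),u^\dagger)\le\eps$, while $\rank A_\eps\le1+2\eps^{-1/(2s)}$. For $s=\lambda=2$, the rate $\sqrt\delta$ is thus attained with rank of order $\delta^{-1/8}$, whereas \eqref{eq:primal} needs rank of order $\delta^{-1/2}$.
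\end{remark}

Table~\ref{tab} collects the widths obtained for polynomial decay.

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l|l}
Spaces & Decay & Worst-case $\eta_n(A)$ & Reference\\ \hline\hline
$L^1\to L^\infty$ & $s>0$ & $\le2n^{-s}$ & Example~\ref{ex:L1}\\
$L^2\to L^2$ & $0<s\le1$ & $\infty$ & Corollary~\ref{cor:main}(a)\\
$L^2\to L^2$ & $s>1$ & $\big(\frac2{s-1}+o(1)\big)n^{1-s}$ & Corollary~\ref{cor:main}(a)\\
$L^p\to L^q$, $1<p\le q<\infty$ & $s>1$ & $\asymp n^{1-s}$ & Corollary~\ref{cor:main}(c)
\end{tabular}
\caption{The supremum of $\eta_n(A)$ over operators between Lebesgue spaces on $(0,1)$ with $\sigma_j(A)\le j^{-s}$. In every row, the best error in norm at rank $n$ is at most $(n+1)^{-s}$.}
\label{tab}
\end{table}

\section{Conclusions}

On $L^2$, the worst-case width of rank-$n$ order bounds is twice the tail sum of the singular values, up to one term. For polynomially decaying, summable singular values, enclosing an operator can therefore cost a full power of $n$ more than approximating it, a loss that does not occur from $L^1$ to $L^\infty$. For the deconvolution problem \eqref{eq:kernel} with the functionals \eqref{eq:HJ}, the loss determines the rank that the regularised solutions require, however the bounds and the parameter are chosen. These are worst-case statements, and Example~\ref{ex:diag} shows that individual operators can behave better. We have not determined the worst-case order for $q<p$, nor the reconstruction error when the noise is exponentially small in the rank.

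\appendix
\section{Martingales, concentration and Riesz products}

\begin{theorem}[{Martingale representation, \cite[Chapter V, \S3]{RY}}]\label{thm:rep}
Let $(B_t)_{t\le1}$ be a Brownian motion in $\R^N$ and let $g\in L^1(\gamma_N)$. The martingale $\E[g(B_1)\mid B_r,\,r\le t]$ has a continuous version of the form
\[
\int g\dd\gamma_N+\int_0^t\ip{H_r,\mathrm dB_r},
\]
where $H$ is predictable and $\int_0^1|H_r|^2\dd r<\infty$ almost surely. If $g\in L^2(\gamma_N)$, the last integral has finite expectation.
\end{theorem}

\begin{theorem}[Bounded differences, \cite{McD}]\label{thm:mcd}
Let $F$ be a function of finitely many independent random variables that changes by at most $\Delta_i$ when only the $i$-th variable is altered. Then, for $\theta>0$,
\[
\mathbb P(F<\E F-\theta)\le\exp\Big(-2\theta^2\Big/\sum_i\Delta_i^2\Big).
\]
\end{theorem}

The inequality extends to a continuous function on $\T$, viewed as a function of its infinitely many ternary digits. Indeed, setting all but the first $m$ digits to zero gives functions with the same bounds $\Delta_i$, and these converge uniformly as $m\to\infty$.

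\begin{lemma}[{Riesz products, cf.\ \cite[Chapter V]{Zy}}]\label{lem:riesz}
Let $J\subset\N$ be finite, $\beta_j\in[-1,1]$, and $R:=\prod_{j\in J}(1+\beta_jc_j)$ with $c_j(t)=\cos(2\pi3^jt)$. Then $R$ is even and non-negative, and $\int_\T R=1$. Moreover, $\int_\T Rc_j$ equals $\beta_j/2$ for $j\in J$ and zero for $j\notin J$.
\end{lemma}
\begin{proof}
Each factor is even and non-negative. Expanding the product produces the frequencies $\sum_{j\in J}\ell_j3^j$ with $\ell_j\in\{-1,0,1\}$, and the corresponding coefficient is $\prod_{\ell_j\ne0}(\beta_j/2)$. The claims about the integrals follow from the uniqueness of balanced ternary expansions.
\end{proof}

\end{document}
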